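\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{When Are Multivariate Copula Bounds Attained by Shuffles of $M$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximizing the integral of a step function over all copulas amounts to solving the linear relaxation of an assignment problem. In two dimensions the maximum is attained by a shuffle of $M$ on the same grid, and Preischl \cite{preischl} pointed out that this fails in higher dimensions. We ask for which continuous $\Phi:\R^m\to\R$ it remains true for all integrands $\Phi(g_1(u_1)+\dots+g_d(u_d))$. The answer is the same for every $d\geq3$: exactly for those convex $\Phi$ whose gradients lie on a line or on the boundary of a planar convex set. In particular, a norm has this property if and only if $m\leq2$. The positive part gives a class of multidimensional assignment problems, beyond Monge arrays, that can be solved by linear programming. As an application, we consider the coherence of complex random variables and the aggregation of vector valued risks.
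\end{abstract}

\section{Introduction}
A \textit{copula} is the joint distribution function of random variables $U_1,\dots,U_d$ which are each uniform on $[0,1]$. Every random vector in $\R^m$ has the law of $g(U)$ for a uniform variable $U$ and a suitable map $g:[0,1]\to\R^m$. So if we know the laws of $d$ random vectors but nothing about their dependence, the sharp upper bound for the expectation of a function $\Phi$ of their sum is
\begin{equation}\label{problem}
\sup_{C}\int_{[0,1]^d}\Phi\big(g_1(u_1)+\dots+g_d(u_d)\big)\,dC(u),
\end{equation}
where $C$ runs through all $d$-copulas. Lower bounds are obtained by passing to $-\Phi$.

Hofer and Iac\`o \cite{hofer} treated bounds of this kind for $d=2$. If the integrand is constant on the cells of an $n\times n$ grid, they find the bound from an assignment problem, and it is attained by a \textit{shuffle of $M$} with $n$ equal pieces. Preischl \cite{preischl} extended the method to all $d$. He observed that the assignment problem must then be replaced by its linear relaxation, whose optimal solutions need not be shuffles. In terms of data, the worst joint law of $d$ samples of size $n$ can in general no longer be found by reordering the samples.

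Reordering is known to suffice for supermodular integrands, by results of Lorentz \cite{lorentz} and Tchen \cite{tchen}. The discrete counterparts are the Monge arrays of Bein, Brucker, Park and Pathak \cite{bein}. For \eqref{problem} this covers $m=1$ with $\Phi$ convex. For $m\geq2$, Gangbo and \'Swi\k{e}ch \cite{gangbo} and Heinich \cite{heinich} obtained deterministic optimal couplings for the squared norm and for other smooth convex functions of the sum, but their theorems need diffuse marginals. For samples, Friesecke \cite{friesecke} gave simple costs for which reordering fails, and Emami and Pass \cite{emami} found by a computer search that it fails even for $\Phi(v)=|v|^2$ on $\R^2$. Three dimensional assignment problems with a different geometric cost, the perimeter of a triangle, are known to be tractable for data in convex position \cite{polyakovskiy} and, in the maximization version, for a fixed polyhedral norm \cite{custic}.

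These results might suggest that reordering suffices in \eqref{problem} only when the problem is one dimensional in disguise. We will see that this is correct for differentiable $\Phi$ and wrong in general. For instance, reordering always suffices for $\Phi(v)=|v|$ on $\R^2$, whatever the data and the number of summands. The purpose of this paper is to determine all continuous $\Phi$ for which the theorem of Hofer and Iac\`o survives in dimension $d\geq3$.

\section{Mathematical Foundations}
We write $\mathcal{C}^d$ for the set of $d$-copulas and identify a copula with its probability measure. Let $\mathcal{I}=\{1,\dots,n\}^d$ and, for $i\in\mathcal{I}$,
\[
I^n_i=\left[\frac{i_1-1}{n},\frac{i_1}{n}\right)\times\dots\times\left[\frac{i_d-1}{n},\frac{i_d}{n}\right).
\]

\begin{definition}\textbf{(Shuffles of order $n$)}
Given permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,n\}$, spread mass $\frac1n$ uniformly on the main diagonal of each of the cubes $I^n_{(\pi_1(h),\dots,\pi_d(h))}$, $h=1,\dots,n$. The resulting copula is called a shuffle of $M$ of order $n$.
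\end{definition}

For a real array $a=(a_i)_{i\in\mathcal{I}}$, the \textit{relaxed} axial $d$ dimensional assignment problem is
\[
\max\sum_{i\in\mathcal{I}}a_ix_i\qquad\text{subject to}\qquad x\geq0,\quad\sum_{i:\,i_k=j}x_i=1\quad\text{for all }k\leq d,\ j\leq n.
\]
Its value is denoted by $R(a)$. The assignment problem itself ($d$-AP) also requires $x_i\in\{0,1\}$, and its value is
\[
A(a)=\max_{\pi_1,\dots,\pi_d}\sum_{h=1}^na_{(\pi_1(h),\dots,\pi_d(h))}\leq R(a).
\]
The link to copulas is the following.

\begin{theorem}[\cite{preischl}, and \cite{hofer} for $d=2$]\label{known}
If $f$ has the constant value $a_i$ on each cube $I^n_i$, then $\max_{C\in\mathcal{C}^d}\int f\,dC=R(a)/n$. For $d=2$ one has $R(a)=A(a)$.
\end{theorem}

The maximum of the same integral over the shuffles of order $n$ is clearly $A(a)/n$.

\begin{definition}\textbf{(Exactness)}
A function $\Phi:\R^m\to\R$ is called $d$-exact if $A(a)=R(a)$ for every $n$ and every array
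\begin{equation}\label{array}
a_i=\Phi(v^1_{i_1}+\dots+v^d_{i_d})
\end{equation}
formed from $d$ lists $(v^k_1,\dots,v^k_n)$ of vectors in $\R^m$, repetitions being allowed. We say that $\Phi$ has a gap of order $n$ if $A(a)<R(a)$ for some three lists of length $n$.
\end{definition}

By Theorem \ref{known}, $\Phi$ is $d$-exact if and only if \eqref{problem} is attained by a shuffle of order $n$ whenever all $g_k$ are constant on the intervals $[\frac{j-1}n,\frac jn)$. It is essential that the order is $n$, since any rational solution of the relaxed problem can be realized by a shuffle on a finer grid. Exactness and gaps are unaffected by translating the argument of $\Phi$ and by adding an affine function to $\Phi$.

Gaps will be certified by complementary slackness. Suppose that numbers $\psi^k_j$, called \textit{prices}, satisfy $a_i\leq\sum_k\psi^k_{i_k}$ for all $i$, and call $i$ \textit{tight} if equality holds. Every feasible $x$ has value at most $\sum_{k,j}\psi^k_j$, with equality exactly when it is supported on tight tuples. Hence
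\begin{equation}\label{slack}
\begin{gathered}
\text{if some feasible $x$ is supported on tight tuples,}\\
\text{but no integer feasible $x$ is, then $A(a)<R(a)$.}
\end{gathered}
\end{equation}

Next we recall some convex analysis, see \cite{rockafellar}. A convex function $\Phi:\R^m\to\R$ is locally Lipschitz and almost everywhere differentiable. Its subdifferential $\partial\Phi(p)$ is nonempty, and it is a single point exactly when $\Phi$ is differentiable at $p$. The map $\partial\Phi$ is monotone and locally bounded, its graph is closed, and its range contains the relative interior of the convex hull of that range. We put
\[
G(\Phi)=\{\nabla\Phi(p):\Phi\text{ is differentiable at }p\}.
\]
Since the points of differentiability are dense and the gradients are locally bounded, $\Phi$ is the supremum of its tangent affine functions. There is exactly one of these for each slope in $G(\Phi)$.

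\begin{definition}\textbf{(Planar convex position)}
A set $S\subset\R^m$ is in planar convex position if it is contained in a line, or if its affine hull is a plane and no point of $S$ lies in the relative interior of its convex hull.
\end{definition}

This property passes to subsets. A finite set with this property lies on the boundary of a nondegenerate convex polygon (for $m=1$ we regard $\R$ as a subset of $\R^2$). A sequence of points, possibly with repetitions, is \textit{cyclically ordered} if its terms are met in the given order during one turn around such a boundary.

Finally we need two classical results from convex geometry, both of which can be found in \cite{schneider}. By Steinitz's theorem, an interior point of the convex hull of a set in $\R^2$ is interior to the convex hull of at most four points of that set. The second result is deeper.

\begin{theorem}[Ewald, Larman and Rogers \cite{elr}]\label{elr}
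Let $K\subset\R^{m+1}$ be a convex body. The unit vectors which are parallel to some line segment in the boundary of $K$ form a null set of the unit sphere.
\end{theorem}

\section{Main Results}
Our main result describes all exact functions.

\begin{theorem}\label{main}
Let $\Phi:\R^m\to\R$ be continuous and let $d\geq3$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\Phi$ is $d$-exact.
\item $\Phi$ has no gap of order at most $6$.
\item $\Phi$ is convex and $G(\Phi)$ is in planar convex position.
\item There are a set $S\subset\R^m$ in planar convex position and a function $c:S\to\R$ such that
\[
\Phi(v)=\sup_{s\in S}\big(\ip sv-c(s)\big)\qquad\text{for all }v\in\R^m.
\]
\end{enumerate}
\end{theorem}

In particular, exactness does not depend on $d\geq3$. If $S$ lies on a line, then $\Phi$ is a convex function of one linear form plus a linear function, and we are in the classical supermodular case. The planar case cannot be reduced to this by sorting the lists. For example, let $\Phi(v)=|v|$ on $\mathbb{C}$ and take the lists $(\omega^k,-\omega^k)$, $k=1,2,3$, where $\omega$ is a primitive third root of unity. Then $a_{111}=a_{222}=0$ and all other entries equal $2$, so the mixed second differences equal $-2$ for each of the three pairs of indices. Reversing a list changes two of these three signs. Thus no reordering makes the array supermodular.

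The implication from (iv) to (i) is constructive. It uses the formulation of a multi-marginal problem with one free common marginal, which is familiar from the work of Carlier and Ekeland \cite{carlier}.

\begin{theorem}\label{algorithm}
Let $\Phi(v)=\max_{1\leq\rho\leq r}(\ip{s_\rho}v-c_\rho)$, where $s_1,\dots,s_r$ are distinct, in planar convex position and cyclically ordered. For any $d$ and any array \eqref{array}, both $A(a)$ and $R(a)$ equal the value of the linear program
\begin{equation}\label{lp}
\begin{gathered}
\max\ \sum_{k=1}^d\sum_{j=1}^n\sum_{\rho=1}^r\ip{s_\rho}{v^k_j}\,y^k_{j\rho}-\sum_{\rho=1}^rc_\rho\nu_\rho\\
\text{subject to}\quad y\geq0,\qquad\sum_\rho y^k_{j\rho}=1\quad\forall k,j,\qquad\sum_jy^k_{j\rho}=\nu_\rho\quad\forall k,\rho.
\end{gathered}
\end{equation}
Moreover, take an optimal vertex of \eqref{lp}, and for $h=1,\dots,n$ let $\rho(h)$ be the least $\rho$ with $\nu_1+\dots+\nu_\rho\geq h$. For each $k$ let $\pi_k$ solve the two dimensional assignment problem
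\[
\max_{\pi}\sum_{h=1}^n\ip{s_{\rho(h)}}{v^k_{\pi(h)}}.
\]
Then $(\pi_1,\dots,\pi_d)$ solves the $d$-AP, and the associated shuffle is optimal among all copulas.
\end{theorem}

The choice of the $\rho(h)$ is Madow's systematic sampling \cite{madow}. What has to be shown is that this one rounding of $\nu$ suits all $d$ lists at once. The reason is that optimal partitions can be chosen non-crossing. A related connection between non-crossing structures and cyclic intervals appears in the theory of polypositroids \cite{lam}.

\begin{lemma}\label{rounding}
Let $t_1,\dots,t_{nq}$ be a cyclically ordered sequence and let $v_1,\dots,v_n\in\R^m$. Among the maps $\varphi:\{1,\dots,nq\}\to\{1,\dots,n\}$ whose fibres all have $q$ elements, there is a maximizer of $\sum_l\ip{t_l}{v_{\varphi(l)}}$ which is bijective on every residue class modulo $q$.
\end{lemma}

\begin{proof}
Translating all $t_l$ by the same vector changes the sum by a constant independent of $\varphi$. So we may assume that they lie in a two dimensional subspace and, after projecting the $v_j$ onto it, that $m=2$.

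Suppose first that the $t_l$ are distinct points of a strictly convex curve and that the $v_j$ are distinct. Let $\varphi$ be a maximizer. We claim that there are no indices $l_1<l_2<l_3<l_4$ with
\[
\varphi(l_1)=\varphi(l_3)=j\neq j'=\varphi(l_2)=\varphi(l_4).
\]
Otherwise put $\lambda(t)=\ip t{v_j-v_{j'}}$. Exchanging two values of $\varphi$ cannot increase the sum, so
\[
\min\{\lambda(t_{l_1}),\lambda(t_{l_3})\}\geq\max\{\lambda(t_{l_2}),\lambda(t_{l_4})\}.
\]
The segments $[t_{l_1},t_{l_3}]$ and $[t_{l_2},t_{l_4}]$ meet at a point interior to both, so all four values are equal. This is impossible, because $\lambda\neq0$ and the four points are not collinear.

By the claim, the indices strictly between two consecutive elements $l<l'$ of a fibre form a union of whole fibres. Hence $l'\equiv l+1\pmod q$. The $q$ elements of each fibre therefore represent every residue exactly once, as required.

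In general, separate coinciding $t_l$ slightly along the boundary of the polygon, keeping their order. Approximate the polygon by strictly convex bodies and project the points onto their boundaries from a fixed interior point. Perturb the $v_j$ to distinct vectors as well. This gives a sequence of instances of the first kind which converges to the given one. As there are finitely many maps $\varphi$, one map with the required property is a maximizer for infinitely many of them, and so it is a maximizer in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algorithm}]
Let $V$ be the value of \eqref{lp}. For each $i\in\mathcal{I}$ choose an index $\rho_i$ attaining the maximum that defines $a_i$. Given a feasible $x$ of the relaxed problem, let $y^k_{j\rho}$ be the sum of the $x_i$ with $i_k=j$ and $\rho_i=\rho$, and let $\nu_\rho$ be the sum of the $x_i$ with $\rho_i=\rho$. This is feasible for \eqref{lp} and has value $\sum_ia_ix_i$. Thus $A(a)\leq R(a)\leq V$.

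The constraints of \eqref{lp} have integer coefficients, so an optimal vertex $(y,\nu)$ is rational. Let $q$ be a common denominator. Write down $s_1,\dots,s_r$ in this order, repeating $s_\rho$ exactly $q\nu_\rho$ times. This gives a cyclically ordered sequence $t_1,\dots,t_{nq}$. For each $k$, sending $qy^k_{j\rho}$ of the copies of $s_\rho$ to $j$ defines a map with fibres of size $q$. Replace it by the maximizer $\varphi_k$ that Lemma \ref{rounding} provides for the $k$th list. Writing $c(s_\rho)=c_\rho$, put
\[
V_E=\sum_{l\in E}\Big(\sum_{k=1}^d\ip{t_l}{v^k_{\varphi_k(l)}}-c(t_l)\Big)
\]
for each residue class $E$ modulo $q$. By construction, the mean of these $q$ numbers is at least $V$.

On the other hand, the tuples $(\varphi_1(l),\dots,\varphi_d(l))$, $l\in E$, form an integer solution of value at least $V_E$. So $V_E\leq A(a)\leq V$ for every $E$, and consequently $V_E=A(a)=R(a)=V$ for every $E$. Finally $t_{hq}=s_{\rho(h)}$, so the permutations $\pi_k$ of the statement have value at least $V_E$ for $E=\{q,2q,\dots,nq\}$.
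\end{proof}

We turn to the converse, beginning with convexity.

\begin{lemma}\label{convex}
A continuous function $\Phi$ which is not convex has a gap of order $6$.
\end{lemma}

\begin{proof}
There are $p,w\in\R^m$ such that $\phi(\lambda)=\Phi(p+\lambda w)$ lies strictly above its chord over $[0,1]$ at some point. For small $\kappa>0$, subtracting this chord and $\kappa\lambda(1-\lambda)$ from $\phi$ leaves a function whose maximum over $[0,1]$ is attained at an interior point $\lambda_0$. Hence there is an affine function $\ell$ with
\[
\phi(\lambda_0)=\ell(\lambda_0),\qquad\phi(\lambda)\leq\ell(\lambda)-\kappa(\lambda-\lambda_0)^2\quad\text{on }[0,1].
\]
For small $\varepsilon>0$ take the three lists $p+(\lambda_0+\varepsilon\alpha)w$, $\varepsilon\beta w$ and $\varepsilon\gamma w$, where
\begin{gather*}
\alpha\in\{0,1,20,22,40,43\},\qquad\beta\in\{0,1,2,3,4,6\},\\
\gamma\in\{-1,-2,-24,-26,-43,-46\}.
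\end{gather*}
The upper bound $\ell(\lambda_0+\varepsilon(\alpha+\beta+\gamma))$ is a sum of three prices. The tight triples are those with $\alpha+\beta+\gamma=0$, namely
\[
\begin{array}{llll}
(0,1,-1),&(1,1,-2),&(1,0,-1),&(0,2,-2),\\
(20,4,-24),&(22,4,-26),&(22,2,-24),&(20,6,-26),\\
(40,3,-43),&(43,3,-46),&(43,0,-43),&(40,6,-46).
\end{array}
\]
Every entry of every list occurs twice, so weight $\frac12$ on each triple is feasible. An integer solution on tight triples would use two triples from the first row, to cover $\alpha=0$ and $\alpha=1$, and one of them would have to cover $\beta=1$. But each triple with $\beta=1$ shares an entry with every other triple of that row. So \eqref{slack} applies.
\end{proof}

For convex functions we distinguish two cases by means of the following observation.

\begin{lemma}\label{quadrants}
Suppose that $G\subset\R^m$ has at least five points and is not in planar convex position. Then there are $o\in G$ and $w,e\in\R^m$ such that
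\begin{equation}\label{four}
\big\{(\ip{s-o}w,\ip{s-o}e):s\in G\big\}\text{ meets all four open quadrants of }\R^2.
\end{equation}
\end{lemma}

\begin{proof}
We first find five points of $G$ and a linear map to $\R^2$ under which they have distinct images $z_0,\dots,z_4$, with $z_0$ interior to the convex hull of the others. If the affine hull of $G$ is a plane, this follows from Steinitz's theorem, after adding a point if necessary. Otherwise choose four affinely independent points of $G$ and any fifth point. The linear maps which send the first point into the interior of the triangle formed by the images of the next three make up a nonempty open set, and almost every linear map is injective on the five points.

Suppose that two of the images lie on the same ray from $z_0$, say $z_1$ lies between $z_0$ and $z_2$. Then $z_0$ and $z_1$ are both interior to the triangle $z_2z_3z_4$, and $z_3,z_4$ lie strictly on opposite sides of the line through $z_0,z_1,z_2$. In this case we exchange $z_0$ and $z_1$. So we may assume that $z_1,\dots,z_4$ lie on four different rays from $z_0$.

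Move $z_0$ to the origin and number the rays cyclically. Consecutive angles are less than $\pi$. The cones spanned by $z_1,z_2$ and by $z_3,z_4$ are therefore pointed and meet only at the origin, so some linear form is positive at $z_1,z_2$ and negative at $z_3,z_4$. Likewise, some linear form is positive at $z_2,z_3$ and negative at $z_4,z_1$. Pulling these two forms back to $\R^m$ gives $w$ and $e$.
\end{proof}

\begin{lemma}\label{fourslopes}
If $\Phi$ is convex and $G(\Phi)$ consists of four points which are not in planar convex position, then $\Phi$ has a gap of order $2$.
\end{lemma}

\begin{proof}
We have $\Phi=\max(\ell_0,\dots,\ell_3)$ with affine functions $\ell_j$ of distinct slopes $s_j$, and each $\ell_j$ is the only maximal one at some point. Either the slopes are affinely independent or, after renumbering, $s_0$ lies in the relative interior of the triangle $s_1s_2s_3$, with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3>0$. Accordingly, the range of the map $(\ell_j-\ell_0)_{j=1,2,3}$ is $\R^3$ or a plane $\sum_j\lambda_jz_j=-\kappa$ with $\kappa>0$. In both cases the range contains a point $(0,z_2,z_3)$ with $z_2,z_3<0$ and a point $(z_1,1,1)$ with $z_1<0$. So there is a point at which exactly the indices $0,1$ are maximal, and one at which exactly $2,3$ are maximal. The same argument applies after adding sufficiently small constants to the $\ell_j$.

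The segments $[s_0,s_2]$ and $[s_1,s_3]$ are disjoint, so some affine function $\alpha(s)=\ip se-\tau$ is positive at $s_0,s_2$ and negative at $s_1,s_3$. Similarly, some $\alpha'(s)=\ip s{e'}-\tau'$ is positive at $s_0,s_3$ and negative at $s_1,s_2$. For $b,b'\in\{0,1\}$ and $\varepsilon>0$,
\[
\Phi(p+\varepsilon be+\varepsilon b'e')-\varepsilon b\tau-\varepsilon b'\tau'=\max_j\big(\ell_j(p)+\varepsilon b\,\alpha(s_j)+\varepsilon b'\alpha'(s_j)\big).
\]
For $j=0,1,2,3$ the unique best choice of $(b,b')$ in the $j$th term is $(1,1)$, $(0,0)$, $(1,0)$, $(0,1)$ respectively. It turns that term into a function $\tilde\ell_j$ which differs from $\ell_j$ by a constant of size $O(\varepsilon)$.

For small $\varepsilon$ choose $P$ at which exactly $\tilde\ell_0,\tilde\ell_1$ are maximal and $P'$ at which exactly $\tilde\ell_2,\tilde\ell_3$ are maximal. Take the lists $(P,P')$, $(0,\varepsilon e)$, $(0,\varepsilon e')$ with the prices $\max_j\tilde\ell_j(p)$, $\varepsilon b\tau$, $\varepsilon b'\tau'$. The tight triples $(p,b,b')$ are
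\[
(P,1,1),\quad(P,0,0),\quad(P',1,0),\quad(P',0,1).
\]
Weight $\frac12$ on each is feasible, and any two of them share an entry. So \eqref{slack} applies.
\end{proof}

The remaining case is the main one. Since $\Phi$ may be neither smooth nor polyhedral, we cannot obtain the lists from a local model. Instead we find all but one entry of the first list by a connectedness argument, along a path whose subgradients pass around $o$. The last entry is placed where the gradient $o$ itself is available, and it violates an identity that holds along the path.

\begin{lemma}\label{key}
If $\Phi$ is convex and $G=G(\Phi)$ satisfies \eqref{four} for some $o\in G$ and $w,e\in\R^m$, then $\Phi$ has a gap of order at most $4$.
\end{lemma}

\begin{proof}
After a translation and the subtraction of a tangent affine function, we may assume that $\Phi\geq0$, $\Phi(0)=0$ and $\nabla\Phi(0)=o=0$. Condition \eqref{four} is stable under small changes of $w$ and $e$. Call $\tau\in\R$ \textit{exceptional} if, for some $p$, the function $\lambda\mapsto\Phi(p+\lambda e)-\lambda\tau$ is constant on a nondegenerate interval. Perturbing $e$, we may assume that
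\begin{enumerate}[(a)]
\item $\Phi$ is differentiable at $-\lambda e$ for almost every $\lambda>0$,
\item the exceptional numbers form a null set.
\end{enumerate}
Indeed, (a) holds for almost every $e$ by Fubini's theorem. Theorem \ref{elr}, applied to the intersections of the epigraph of $\Phi$ with countably many balls, shows that the vectors $(e,\tau)$ parallel to a segment in the graph form a null set in $\R^{m+1}$. So (b) also holds for almost every $e$.

\medskip\noindent\textit{Step 1: short chords.}
We construct points $p^-$ and $p^+=p^-+\delta e$, with $\delta>0$, such that $\Phi$ is differentiable at both, $\nabla\Phi(p^+)=0$, and the slope
\[
\tau=\frac{\Phi(p^+)-\Phi(p^-)}{\delta}
\]
is negative and not exceptional. Moreover, $\delta$ and $|\tau|$ can be made arbitrarily small.

Let $\lambda_0=\max\{\lambda\geq0:\Phi(-\lambda e)=0\}$. This is finite because some gradient $s$ has $\ip se<0$. Put $p^+=-\lambda_1e$, where $\lambda_1=0$ if $\lambda_0=0$, and otherwise $\lambda_1\in(0,\lambda_0)$ is as close to $\lambda_0$ as we wish. In the second case every subgradient at $p^+$ is orthogonal to $e$ and hence is also a subgradient at $0$. So $\partial\Phi(p^+)=\{0\}$ in both cases.

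The function $T(\lambda)=-\Phi(-\lambda e)/(\lambda-\lambda_1)$ is negative and locally Lipschitz on $(\lambda_0,\infty)$. It tends to $0$ as $\lambda\downarrow\lambda_0$; if $\lambda_0=0$, this follows from $\nabla\Phi(0)=0$. Thus $T$ maps each interval $(\lambda_0,\lambda')$ onto a nondegenerate interval, and it maps null sets to null sets. By (a) and (b), there are $\lambda$ arbitrarily close to $\lambda_0$ for which $p^-=-\lambda e$ has the required properties.

Fix a sequence of such chords with $\delta\to0$ and $\tau\to0$. By convexity, the gradient $s^-=\nabla\Phi(p^-)$ satisfies $\ip{s^-}e\leq\tau<0$. For a small fixed $\theta>0$, each of the four vectors $\pm w$, $\pm(w+\theta e)$ can play the role of $w$ in \eqref{four}, and at least one of them has negative inner product with $s^-$. Passing to a subsequence and renaming, we may assume that $\ip{s^-}w<0$ for all our chords. From now on we write
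\[
\xi(s)=\ip sw,\qquad\eta(s)=\ip se.
\]

\medskip\noindent\textit{Step 2: a path.}
For $z\in\R^m$, let $W_z$ be the set of $p$ such that $\ip sz>0$ for all $s\in\partial\Phi(p)$. This set is path connected. Indeed, if $p,p'\in W_z$, then the rays from $p$ and $p'$ in direction $z$ stay in $W_z$ by monotonicity. Also, $\Phi$ has an affine minorant which increases strictly in direction $z$. So for large $\lambda$ we have $\Phi(q+\lambda z)>\Phi(q)$ for all $q\in[p,p']$, and then the segment $[p+\lambda z,p'+\lambda z]$ lies in $W_z$.

By \eqref{four} there are points of differentiability $q_{+-},q_{++},q_{-+}$ at whose gradients $(\xi,\eta)$ has the indicated signs. Join $q_{+-}$ to $q_{++}$ within $W_w$, and $q_{++}$ to $q_{-+}$ within $W_e$. Let $\Gamma$ be the resulting compact connected set. Choose $K\geq1$ such that $\xi+K\eta<0$ at $\nabla\Phi(q_{+-})$. Since $\partial\Phi$ is locally bounded with closed graph, there is $\kappa>0$ such that every $s\in\partial\Phi(p)$ satisfies
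\begin{align}
\max\{\xi(s),\eta(s)\}&\geq\kappa&&\text{if }\operatorname{dist}(p,\Gamma)\leq\kappa,\label{along}\\
\xi(s)>0,\quad\xi(s)+K\eta(s)&<0&&\text{if }|p-q_{+-}|\leq\kappa,\label{start}\\
\xi(s)&\leq-\kappa&&\text{if }|p-q_{-+}|\leq\kappa.\label{end}
\end{align}
Now fix one chord from Step 1 with $\delta|e|<\kappa$ and $(K+2)|\tau|<\kappa$.

\medskip\noindent\textit{Step 3: four affine functions of the slope.}
For $N\geq1$ define
\[
L_1=|\tau|-\xi-K\eta,\qquad L_2=\tau,\qquad L_3=\eta,\qquad L_4=-N\xi,
\]
and say that $j$ \textit{wins} at $s$ if $L_j(s)$ is maximal among the four values. We fix $N$ so large that the following statements hold.
\begin{enumerate}[(W1)]
\item Only $1$ wins at $s=0$ and at the subgradients in \eqref{start}.
\item Only $4$ wins at $s^-$ and at the subgradients in \eqref{end}.
\item Let $\max\{\xi(s),\eta(s)\}\geq\kappa$. If $1$ wins at $s$, then $\eta(s)<\tau$. If $4$ wins at $s$, then $\eta(s)>\tau$.
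\end{enumerate}
In (W1), $L_1$ is the only positive value. Statement (W2) holds for large $N$, because the slopes concerned form a bounded set on which $\xi$ is negative and bounded away from $0$.

For (W3), suppose first that $4$ wins. Then $L_4\geq L_2$ gives $\xi\leq|\tau|<\kappa$, so $\eta\geq\kappa>\tau$. Now suppose that $1$ wins and $\eta\geq\tau$. From $L_1\geq L_3$ we get $\xi\leq|\tau|-(K+1)\eta\leq(K+2)|\tau|<\kappa$. Hence $\eta\geq\kappa$, and the same inequality gives $\xi<0$. But then $L_1<-\xi\leq L_4$, a contradiction.

Write $L_j(s)=\ip s{z_j}+\gamma_j$. In particular $z_2=0$, $\gamma_2=\tau$, $z_3=e$ and $\gamma_3=0$. For $\varepsilon>0$, $b\in\{0,1\}$ and $j\in\{1,2,3,4\}$ put
\[
H(p;b,j)=\Phi(p+b\delta e+\varepsilon z_j)-b\delta\tau+\varepsilon\gamma_j.
\]
Call $(b,j)$ \textit{active} at $p$ if it maximizes $H(p;\cdot,\cdot)$. Suppose that $(b,j)$ is active at $p$ and that $s\in\partial\Phi(p+b\delta e+\varepsilon z_j)$. Applying the subgradient inequality to a change of $j$ and to a change of $b$, we obtain:
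\begin{equation}\label{active}
j\text{ wins at }s,\qquad\eta(s)\leq\tau\text{ if }b=0,\qquad\eta(s)\geq\tau\text{ if }b=1.
\end{equation}

\medskip\noindent\textit{Step 4: the active pairs near the chord.}
As $\varepsilon\to0$, differentiability at $p^-$ and $p^+$ gives, uniformly for $\mu$ in a bounded interval,
\begin{align*}
H(p^-+\varepsilon\mu e;0,j)&=\Phi(p^-)+\varepsilon\big(L_j(s^-)+\mu\,\eta(s^-)\big)+o(\varepsilon),\\
H(p^-+\varepsilon\mu e;1,j)&=\Phi(p^-)+\varepsilon L_j(0)+o(\varepsilon).
\end{align*}
By (W1) and (W2), for small $\varepsilon$ the unique best $j$ is $4$ in the first line and $1$ in the second. Since $\eta(s^-)\neq0$, the intermediate value theorem gives a $\mu$, in an interval independent of $\varepsilon$, for which these two best values agree. So for all small $\varepsilon$ there is a point $P_0$ such that
\begin{equation}\label{inner}
\text{the active pairs at $P_0$ are exactly $(0,4)$ and $(1,1)$.}
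\end{equation}
Fix such an $\varepsilon$ which also satisfies $\delta|e|+\varepsilon\max_j|z_j|\leq\kappa$.

\medskip\noindent\textit{Step 5: the active pairs along the path.}
Let $p\in\Gamma$. By \eqref{along}, \eqref{active} and (W3), neither $(1,1)$ nor $(0,4)$ is active at $p$.

Suppose that $(1,2)$ is active, and consider the convex function $\lambda\mapsto\Phi(q+\lambda e)-\lambda\tau$ with $q=p+\delta e$. Comparison with $(0,2)$ and $(1,3)$ shows that its value at $0$ is at least its values at $-\delta$ and $\varepsilon$. It is therefore constant on $[-\delta,\varepsilon]$, which is impossible as $\tau$ is not exceptional. The pair $(0,3)$ is excluded in the same way, with $q=p+\varepsilon e$ and the interval $[-\varepsilon,\delta]$. Setting $\beta(1)=\beta(2)=0$ and $\beta(3)=\beta(4)=1$, we conclude that
\begin{equation}\label{outer}
b=\beta(j)\quad\text{whenever $(b,j)$ is active at a point of $\Gamma$.}
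\end{equation}

Let $\Gamma_j$ be the set of points of $\Gamma$ at which $(\beta(j),j)$ is active. These four closed sets cover $\Gamma$. By \eqref{active}, (W1) and (W2), we have $q_{+-}\in\Gamma_1$ and $q_{-+}\in\Gamma_4$. As $\Gamma$ is connected, there are distinct indices $1=j_0,j_1,\dots,j_h=4$, where $1\leq h\leq3$, and points
\[
P_l\in\Gamma_{j_{l-1}}\cap\Gamma_{j_l},\qquad l=1,\dots,h.
\]

\medskip\noindent\textit{Step 6: the three lists.}
Take the lists
\[
v^1_l=P_l,\qquad v^2_l=\beta(j_l)\delta e,\qquad v^3_l=\varepsilon z_{j_l},\qquad l=0,\dots,h,
\]
with the prices $\max_{b,j}H(P_l;b,j)$, $\beta(j_l)\delta\tau$ and $-\varepsilon\gamma_{j_l}$. A triple of indices $(l,l',l'')$ is tight exactly when $(\beta(j_{l'}),j_{l''})$ is active at $P_l$. In particular, the triples
\[
(0,0,h),\quad(0,h,0),\qquad\text{and}\qquad(l,l-1,l-1),\quad(l,l,l)\quad\text{for }l=1,\dots,h
\]
are tight, and weight $\frac12$ on each of them is feasible.

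In an integer solution, $l'$ and $l''$ both run once through $0,\dots,h$, so the numbers $\beta(j_{l'})-\beta(j_{l''})$ sum to zero. If all its triples were tight, those with $l\geq1$ would contribute $0$ by \eqref{outer}, and the single triple with $l=0$ would contribute $\pm1$ by \eqref{inner}. This is a contradiction, so \eqref{slack} gives a gap of order $h+1\leq4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Appending $d-3$ lists of zero vectors to three given lists changes neither $A$ nor $R$. So (i) implies (ii).

Assume (ii). By Lemma \ref{convex}, $\Phi$ is convex. If $G(\Phi)$ were not in planar convex position, it would have at least four points. Exactly four points are ruled out by Lemma \ref{fourslopes}, and five or more by Lemmas \ref{quadrants} and \ref{key}. So (iii) holds.

Statement (iii) implies (iv) with $S=G(\Phi)$, because $\Phi$ is the supremum of its tangent affine functions.

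Finally assume (iv), and let an array \eqref{array} and $\varepsilon>0$ be given. Restricting the supremum to a suitable finite subset of $S$ gives an array $a'$ with $a_i-\varepsilon\leq a'_i\leq a_i$ for all $i$. By Theorem \ref{algorithm},
\[
R(a)-n\varepsilon\leq R(a')=A(a')\leq A(a).
\]
Letting $\varepsilon\to0$ proves (i).
\end{proof}

We close the section with a remark on complexity. The program \eqref{lp} has $(dn+1)r$ variables, compared with $n^d$ for the relaxed $d$-AP. For rational data, Theorem \ref{algorithm} therefore solves the integer problem in time polynomial in $d$, $n$, $r$ and the bit length. Efficient methods for relaxed problems with structured costs are known in considerable generality, see Altschuler and Boix-Adser\`a \cite{altschuler}. Also, for fixed $r$ the integer problem can be solved by trying all integer vectors $\nu$, in the manner of \cite{custic}, at a cost of $n^{O(r)}$ cases. What planar convex position adds is that the two problems have the same value and that no enumeration is needed.

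\section{Application to Coherence and Risk Aggregation}
The criterion of Theorem \ref{main} is easy to check. Below, ``exact'' means $d$-exact for one, and hence for every, $d\geq3$.

\begin{corollary}\label{examples}
\begin{enumerate}[(a)]
\item A norm on $\R^m$ is exact if and only if $m\leq2$.
\item A differentiable function is exact if and only if it has the form $\phi(\ip zv)+\ip{z'}v$ with $\phi:\R\to\R$ convex and $z,z'\in\R^m$.
\item For $p>0$, the function $|v|^p$ on $\R^2$ is exact if and only if $p=1$.
\item For continuous $\Phi$, both $\Phi$ and $-\Phi$ are exact if and only if $\Phi$ is affine.
\end{enumerate}
\end{corollary}

\begin{proof}
The gradients of a norm lie on the dual unit sphere. They form a symmetric set which spans $\R^m$, so their affine hull is $\R^m$. This gives (a). For a differentiable convex function, $G(\Phi)$ is the range of $\partial\Phi$ and contains the relative interior of its convex hull. It is thus in planar convex position exactly when it lies on a line $z'+\R z$, which gives (b). In (c), the function is not convex for $p<1$, and for $p>1$ its gradients fill the plane. In (d), exactness forces $\Phi$ to be both convex and concave, and the converse is clear.
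\end{proof}

By (b), every exact function outside the classical case has a kink. This is why conditions on mixed derivatives do not detect the planar case.

As a first application, let $Z_k=g_k(U_k)$ be complex random variables, for instance the amplitudes and phases of $d$ signals, not all zero. Their \textit{coherence} under the copula $C$ is
\[
\operatorname{coh}(C)=\frac{\E\,|Z_1+\dots+Z_d|}{\E|Z_1|+\dots+\E|Z_d|}\in[0,1].
\]
Suppose that each $g_k$ is the step function of a sample of size $n$. By Corollary \ref{examples}, the largest coherence compatible with these marginal laws is attained by reordering the samples. For the mean square of the sum the corresponding statement is false, which recovers the failure found in \cite{emami}, and it is false for every other positive power as well.

To compute the bound, take the $r$th roots of unity, $r\geq3$, as slopes and put $c=0$. The resulting function $\Phi_r$ satisfies $\cos(\pi/r)|v|\leq\Phi_r(v)\leq|v|$. So Theorem \ref{algorithm} produces a shuffle $C^*$ of order $n$ with
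\[
\operatorname{coh}(C^*)\geq\cos(\pi/r)\max_{C\in\mathcal{C}^d}\operatorname{coh}(C).
\]
For $d=100$, $n=40$ and $r=100$, the relative error is below $0.05\%$, and \eqref{lp} has $400\,100$ variables in place of $40^{100}$.

As a second application, suppose that each of $d$ portfolios reports $n$ equally likely scenarios for its losses in $m$ lines of business. Let $v\in\R^m$ be the vector of total losses. The stop-loss payment $\sum_{j=1}^m(v_j-K_j)^+$ has gradient set $\{0,1\}^m$, so it is exact if and only if $m\leq2$. The largest loss $\max(v_1,\dots,v_m)$ has the unit vectors as gradients, so it is exact if and only if $m\leq3$. In these cases the worst expected value is found by matching scenarios one to one, for any number of portfolios.

For the largest loss and $m=4$, the failure can be seen by hand. Take three portfolios with the scenarios
\[
\{(1,1,0,0),(0,0,1,1)\},\quad\{(1,0,1,0),(0,1,0,1)\},\quad\{(1,0,0,1),(0,1,1,0)\}.
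\]
Four of the eight combinations have largest loss $3$, and together they use every scenario twice. The four complementary combinations have largest loss $2$. So the sharp bound over all copulas is $3$, whereas every shuffle of order $2$ gives $\frac52$.

\end{document}
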